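# Weighted Rules over Infinite Domains: Soft Definite Programs Capture the Stable Model Semantics

Claude

*Autonomous unpublished manuscript*

## Abstract

We extend LP$^{\rm MLN}$ to signatures with function constants, following the Gibbs measure semantics of infinite Markov Logic. We assume that each ground atom occurs in finitely many ground rules. Under this assumption a Markov Logic Network with finite weights always has a distribution. We show that weighted rules behave very differently, even without negation and hard rules.

There is one finite definite program that simulates every finite answer set program with function constants. After a suitable fact is added, its extreme distributions correspond one-to-one to the stable models, whatever finite weights its rules carry. A converse holds for finite programs with rational weights in which the atoms of each rule contain the same variables. For these programs, the existence of a distribution is $\Sigma^1_1$-complete, and those with a unique distribution decide exactly the hyperarithmetical sets. We also prove that distributions exist for three classes of programs, two of which allow infinite positive recursion.

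## 1 Introduction

Language LP$^{\rm MLN}$ (Lee and Wang 2016) attaches the weights of Markov Logic (Richardson and Domingos 2006) to rules under the stable model semantics. One of its attractions is that every program has a meaning, since rules that cause trouble can be violated at a price. Its definition assumes a finite Herbrand universe, which excludes unbounded time, lists and trees.

The languages that LP$^{\rm MLN}$ generalizes do not need this assumption. Stable models make sense with function constants, and so does the distribution semantics behind ProbLog (Sato 1995). Singla and Domingos (2007) proved that every locally finite Markov Logic Network (MLN) with finite weights has a distribution over an infinite domain.

In this paper, we determine what happens to LP$^{\rm MLN}$ when the assumption is dropped. We ask of a distribution only what Singla and Domingos ask: once all but finitely many atoms are fixed, the remaining ones must follow the log-linear law. One might expect every locally finite program with finite weights to have such a distribution. Consider, however, tasks that can be done either by hiring someone or by doing two subtasks:

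$$
\begin{array}{rl}
0: & \mathit{Done}(x)\leftarrow \mathit{Done}(f(x)),\ \mathit{Done}(g(x))\\
0: & \mathit{Done}(x)\leftarrow \mathit{Hire}(x)\\
-5: & \mathit{Hire}(x)\\
5: & \bot\leftarrow \mathit{not}\ \mathit{Done}(x).
\end{array}\tag{1}
$$

The weights favor getting each task done and passing the hiring on to its subtasks. Stability requires that the passing on stop somewhere. No distribution meets both demands.

Our main result shows that this conflict has the full power of Answer Set Programming (ASP) with function constants. It arises already for definite programs, and for every choice of finite weights, including zero. The table compares finite, locally finite programs with rational weights, in the sense of Section 3.

| | A meaning exists | Sets decided by a unique meaning |
|---|---|---|
| Definite programs | always | recursively enumerable |
| MLNs | always | computable |
| Soft definite LP$^{\rm MLN}$ programs | $\Sigma^1_1$-complete | hyperarithmetical |

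Thus no decidable, or even arithmetical, condition singles out the weighted programs that have a distribution. Sufficient conditions are the most one can ask for, and we give three.

The paper is organized as follows. After a review, we define distributions over infinite domains. We then identify programs for which the existence theorem of Markov Logic carries over. Next we state the translations from and to ASP and derive the complexity results. All proofs are in the appendix.

## 2 Review: Weighted Rules

We assume a finite first-order signature, which may contain function constants. The set $At$ of ground atoms is countable, and an interpretation is a subset of $At$. A *rule* has the form

$$A\leftarrow B\wedge N,$$

where $A$ is a disjunction of atoms, $B$ is a conjunction of atoms, and every atom occurrence in $N$ is in the scope of negation. The reduct of a ground program relative to $I$ consists of $A\leftarrow B$ for the rules with $I\models N$. If $I$ is a minimal model of the reduct, it is a *stable model*. The *positive dependency graph* has an edge from each atom of $A$ to each atom of $B$.

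An LP$^{\rm MLN}$ program $\Pi$ is a countable set of ground weighted rules $w:R$. The rule is *soft* if $w$ is real, and *hard* if $w$ is the symbol $\alpha$. A program is soft if all its rules are. A rule with variables stands for its ground instances, all with the same weight.

As in (Lee and Wang 2016), ${\rm SM}[\Pi]$ is the set of interpretations that are stable models of the rules they satisfy. It always contains $\emptyset$. By ${\rm SM}'[\Pi]$ we denote the set of its members that satisfy all hard rules.

A rule is *definite* if it has the form $a\leftarrow b_1,\dots,b_m$ with $m\ge0$, and it is a *constraint* if its head is $\bot$. We call a program *inductive* if it consists of definite rules and constraints. An inductive program is *linear* if $m\le 1$ in each definite rule.

For an inductive program, $I\in{\rm SM}[\Pi]$ if and only if every atom of $I$ has a finite derivation, by the definite rules, that lies inside $I$. In particular, ${\rm SM}[\Pi]$ is then closed under unions.

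## 3 Language LP$^{\rm MLN}$ over Infinite Domains

### Syntax

A program is *locally finite* if each ground atom occurs in finitely many ground rules. All weighted programs in this paper are locally finite.

A finite program with variables is *determinate* if, in each rule, all atoms contain the same variables. This is the $\sigma$-determinacy condition of Singla and Domingos. It bounds the number of ground rules in which an atom occurs. Program (1) is determinate.

### Semantics

For a finite set $\Lambda$ of atoms, let $W_\Lambda(J)=\exp(\sum w)$, where the sum is over the soft rules $w:R$ that mention an atom of $\Lambda$ and are satisfied by $J$. For $I\in{\rm SM}'[\Pi]$, let $P_\Lambda(\cdot\mid I)$ be the probability distribution proportional to $W_\Lambda$ on the finite set

$$\{J\in{\rm SM}'[\Pi]\ :\ J\setminus\Lambda=I\setminus\Lambda\}.$$

**Definition 1.** A *distribution of $\Pi$* is a Borel probability measure $P$ on $2^{At}$ such that $P({\rm SM}'[\Pi])=1$ and, for every finite $\Lambda$, the conditional law of $I$ given $I\setminus\Lambda$ is almost surely $P_\Lambda(\cdot\mid I)$. A *phase* is a distribution that is not a proper mixture of two different distributions.

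If $At$ is finite and ${\rm SM}'[\Pi]\neq\emptyset$, the only distribution is the one defined by Lee and Wang. For their embedding of MLNs by choice rules and constraints, ${\rm SM}[\Pi]=2^{At}$, and we recover the definition of Singla and Domingos. We do not treat the case in which hard rules must be violated.

A *limit of $\Pi$* is a weak limit of measures $P_{\Lambda_n}(\cdot\mid I_n)$, where $\Lambda_n$ increases to $At$ and $I_n\in{\rm SM}'[\Pi]$. By compactness, limits exist whenever ${\rm SM}'[\Pi]\ne\emptyset$. For a soft program, the choice $I_n=\emptyset$ amounts to grounding up to a growing depth and making all deeper atoms false.

**Proposition 1.** *A limit $P$ of a locally finite program $\Pi$ is a distribution of $\Pi$ if and only if $P({\rm SM}[\Pi])=1$.*

So the only thing that can go wrong in the limit is that derivations become infinitely long.

To discuss computability, we represent $P$ by its *table*. This is the set of pairs $(u,q)$ such that $u$ is a truth assignment to finitely many atoms, $q$ is rational, and $P(u)>q$.

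**Proposition 2.** *Let $\Pi$ be determinate with rational soft weights. The tables of its distributions form a $\Pi^0_2$ class, and so do the tables of its phases, uniformly in $\Pi$. If ${\rm SM}[\Pi]=2^{At}$ and the distribution is unique, then its probabilities can be computed to any precision.*

### Example

**Proposition 3.** *Program (1), over the universe generated by $0$, $f$ and $g$, has no distribution.*

The positive dependency graph of (1) is acyclic. Its completion, read as an MLN, has a distribution by Theorem 1(a) below. Hence acyclicity alone does not extend the completion theorem of (Lee and Wang 2016) to infinite domains.

## 4 Relating Infinite LP$^{\rm MLN}$ to MLNs

The existence theorem of Markov Logic carries over in the following cases.

**Theorem 1.** *Let $\Pi$ be locally finite with ${\rm SM}'[\Pi]\neq\emptyset$. Under each of the following conditions, every limit of $\Pi$ is a distribution, and so $\Pi$ has a distribution.*

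*(a) The positive dependency graph has no infinite simple path.*

*(b) $\Pi$ is soft, inductive and determinate, all predicates are unary, and there is just one function constant of positive arity, which is unary.*

*(c) $\Pi$ is soft and linear. Moreover, there is a bound on the absolute values of the weights, the number of atoms per rule, the number of rules per atom, and the length of a shortest derivation of each derivable atom.*

Condition (a) allows negation, disjunction and finite loops. Condition (b) covers temporal programs in which an atom may depend positively on both the past and the future. Condition (c) covers the spread of influence in an infinite friendship network of bounded degree, when each person may also act spontaneously.

The restrictions in (b) and (c) matter. Program (1) shows that (b) fails with a second function constant and that (c) fails without linearity. The next section shows that (b) fails with binary predicates and that (c) fails without the bound on derivations.

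## 5 Relating Infinite LP$^{\rm MLN}$ to ASP

### A Universal Definite Program

A *clause system* $\Theta$ consists of uniformly recursively enumerable sets $\mathit{Left}(c),\mathit{Right}(c),\mathit{Head}(c)\subseteq\mathbb N$, for $c\in\mathbb N$. Clause $c$ is read as

$$\bigvee \mathit{Left}(c)\ \wedge\ \bigvee \mathit{Right}(c)\ \rightarrow\ \bigvee \mathit{Head}(c).$$

A *model* of $\Theta$ is a set $M\subseteq\mathbb N$ that contains $0$ and satisfies all clauses. The system is *simple* if $\mathit{Left}=\mathit{Right}$. We write $\Theta_e$ for the system with index $e$. For a program $U$, we write $U_e$ for $U$ together with the fact $\mathit{Clock}(s^{7^e}(0),0)$.

**Theorem 2.** *There are determinate programs $U$ and $U^{\rm lin}$ over $0$, a unary function constant $s$, and binary predicates, such that $U$ is definite, $U^{\rm lin}$ is linear and negation-free, and the following holds. Let $\Pi$ be either*

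- *$U_e$ with arbitrary real weights, or*
- *$U^{\rm lin}_e$ with real weights that are positive on the constraints, where $\Theta_e$ is simple.*

*Then $\Pi$ has a distribution $P_M$ for each model $M$ of $\Theta_e$, and $\mu\mapsto\int P_M\,d\mu(M)$ is a bijection from the probability measures on the models onto the distributions of $\Pi$. In particular, the phases are exactly the $P_M$.*

*Furthermore, there are ground atoms $\mathit{Var}[n,i]$, computable from $e,n,i$, and a number $n_0$ such that*

$$|P_M(\mathit{Var}[n,i])-\mathbf 1_M(i)|\le 2^{1-n}\qquad\text{for all } M,\ n\ge n_0,\ i\le n.$$

The main idea is to use chains of two kinds. A variable $i$ is a chain in which $\mathit{Var}[n+1,i]$ is derived from $\mathit{Var}[n,i]$. If the whole chain is true, no finite change can make it false. Extending a finite part of it is made expensive, so a phase is free to choose either value.

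A clause $c$ is a chain in the opposite direction, in which $\mathit{Ok}[n,c]$ is derived from $\mathit{Ok}[n+1,c]$. These atoms are strongly favored. Their derivation can start for free from a true head variable, or at a price from a true body. If the clause is violated, paying at stage $n$ is worthwhile exactly when no later stage pays. This is the pattern of Yablo's (1993) paradox, and it excludes every distribution.

The rewards and prices come from the partial derivations of very long computations. They outgrow any fixed weights.

### Translations from and to ASP

**Theorem 3.**

*(a) From any finite unweighted program $\Gamma$, possibly with function constants, negation and disjunction, one can compute $e$ such that, for all real weights, the phases of $U_e$ correspond one-to-one to the stable models of $\Gamma$. For each ground atom $b$ of $\Gamma$ one can compute $i$ such that the probability of $\mathit{Var}[n,i]$ in a phase tends to the truth value of $b$ in the corresponding stable model.*

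*(b) From any determinate program $\Pi$ with rational soft weights one can compute a finite normal program whose stable models correspond one-to-one to the phases of $\Pi$. Each stable model is Turing equivalent to the table of its phase.*

In part (a), $\Gamma$ need not be locally finite.

### Complexity of Inference

Say that a program *decides* $H\subseteq\mathbb N$ if it has exactly one distribution $P$ and there is a computable sequence of ground atoms $a_k$ with $P(a_k)>2/3$ for $k\in H$ and $P(a_k)<1/3$ for $k\notin H$.

**Theorem 4.** *Consider determinate programs with rational soft weights.*

*(a) The existence of a distribution is $\Sigma^1_1$-complete.*

*(b) A set is decided by such a program if and only if it is hyperarithmetical.*

*(c) Some such program has a distribution but no hyperarithmetical one.*

*All three statements remain true for definite programs with all weights $0$, and for linear negation-free programs with all weights $1$.*

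## 6 Other Related Work

Definition 1 is the Dobrushin–Lanford–Ruelle condition (Georgii 2011), which Singla and Domingos (2007) brought to relational models. Their existence proof uses the fact that conditional probabilities depend on finitely many atoms. That fails for stable models, as it does for the random-cluster model (Grimmett 2006). The local modification arguments in Proposition 3 and Theorem 1(b,c) are of a kind that is standard in percolation theory. Gayral, Sablik and Taati (2023) obtain uncomputability for finite-range lattice models as the temperature tends to zero. Theorem 2 needs no limit of the weights.

The distribution semantics (Sato 1995; Riguzzi 2016) and its continuous versions (Bădică and Bădică 2026) first draw the random choices and then derive their consequences. Derived atoms do not influence the choices there, so the conflict studied here does not arise.

The correspondence between stable models and paths through computable trees is due to Marek, Nerode and Remmel (1994); see also Schlipf (1995). We use it for Theorem 3(b). Their lower bounds rely on negation and on rules that cannot be violated, and the program $U$ has neither.

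Condition (a) of Theorem 1 is related to tightness (Fages 1994), finitary programs (Bonatti 2004), and finite loops (Lee and Meng 2011). The stabilization argument in (b) is familiar from temporal Datalog (Chomicki and Imieliński 1988).

## 7 Conclusion

Over finite domains, weights give every answer set program a meaning. Over infinite domains, soft definite rules alone reproduce all of ASP, including its inconsistency and its degree of undecidability. An implementation with function constants therefore has to rely on sufficient conditions such as those of Theorem 1.

We leave open the complexity of the existence problem for unary predicates with several unary function constants, the setting of program (1).

---

# Appendix

## A. Proof of Propositions 1 and 2

Say that $Y\subseteq I$ *respects* a rule $R$ if $I\not\models R$ or $I\setminus Y$ satisfies the reduct of $R$ relative to $I$. This depends only on the atoms of $R$, and it holds when $Y$ contains none of them. Call $Y$ *unfounded* if it respects all rules. Then $I\in{\rm SM}[\Pi]$ if and only if $\emptyset$ is the only unfounded set.

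Let $O_a$ be the set of interpretations in which $a$ belongs to no unfounded set. By compactness, $I\in O_a$ if and only if there are finitely many rules such that no $Y\subseteq I$ containing $a$ respects them all. So $O_a$ is open, effectively so for a finite program with variables, and

$${\rm SM}[\Pi]=\bigcap_{a}O_a.\tag{2}$$

This does not use local finiteness.

For finite $\Lambda$, let $\Lambda^+$ consist of $\Lambda$ and the atoms of the rules that mention $\Lambda$. We identify a finite truth assignment with the set of interpretations extending it. A *move* is a triple $(\Lambda,u,v)$ such that

- $u$ and $v$ are assignments to the same finite superset of $\Lambda^+$ and agree outside $\Lambda$;
- both satisfy the hard rules that mention $\Lambda$;
- both are contained in $O_a$ for all $a\in\Lambda^+$.

Let $K$ be the set of probability measures on $2^{At}$ such that, for every move,

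$$P(u)/W_\Lambda(u)=P(v)/W_\Lambda(v).\tag{3}$$

The set $K$ is compact and convex.

**Lemma 1.** *$P$ is a distribution of $\Pi$ if and only if $P\in K$ and $P({\rm SM}'[\Pi])=1$. Every limit belongs to $K$.*

**Proof.** Take a move and $I\in u\cap{\rm SM}'[\Pi]$. Let $J\in v$ agree with $I$ outside $\Lambda$. A set that is unfounded for $J$ avoids $\Lambda^+$. It is therefore unfounded for $I$, and hence empty. So changing $u$ into $v$ is a bijection from $u\cap{\rm SM}'[\Pi]$ onto $v\cap{\rm SM}'[\Pi]$. It follows that (3) holds for $P_{\Lambda'}(\cdot\mid I')$ whenever $\Lambda'\supseteq\Lambda$. Thus it holds for all distributions and all limits.

Conversely, let $P\in K$ be concentrated on ${\rm SM}'[\Pi]$, and fix $\eta,\eta'\subseteq\Lambda$. Let $G$ be the set of $\xi\subseteq At\setminus\Lambda$ such that $\eta\cup\xi$ and $\eta'\cup\xi$ both belong to ${\rm SM}'[\Pi]$. Since the sets $O_a$ are open, every sufficiently large finite part of such a $\xi$ forms a move with $\eta$ and $\eta'$. So does every extension of that part. Hence the two measures

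$$P(\eta\cup d\xi)/W_\Lambda(\eta\cup\xi)\qquad\text{and}\qquad P(\eta'\cup d\xi)/W_\Lambda(\eta'\cup\xi)$$

coincide on an open set containing $G$. This is the required conditional law. ∎

Limits satisfy the hard rules almost surely, so Proposition 1 follows.

For Proposition 2, note that being the table of a probability measure is a $\Pi^0_2$ condition, and that a table yields each $P(u)$ to any precision. The moves are recursively enumerable, so $K$ is an effectively closed subset of the effectively compact space of probability measures. The same holds for the set of measures under which the hard rules hold almost surely. By (2), $P({\rm SM}[\Pi])=1$ means that $P(O_a)>1-1/m$ for all $a$ and $m$, which is $\Pi^0_2$. This proves the claim about distributions.

If a distribution is the midpoint of two members of $K$, then both are distributions, by Lemma 1. So the phases are the distributions that are extreme in $K$. Fix a computable metric for weak convergence. For each $m$, the midpoints of pairs in $K$ at distance at least $1/m$ form an effectively closed set, uniformly in $m$. Avoiding all these sets is a $\Pi^0_2$ condition.

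Finally, if ${\rm SM}[\Pi]=2^{At}$, the set of distributions is effectively closed. An effectively closed singleton in an effectively compact space is computable. ∎

## B. Proof of Proposition 3

Suppose that $P$ is a distribution. Let $\varphi$ map an event $F\subseteq{\rm SM}[\Pi]$ into an event $F'\subseteq{\rm SM}[\Pi]$. Suppose that $\varphi$ changes only atoms in a finite set $\Lambda$, is at most $k$-to-one, and multiplies $W_\Lambda$ by at least $\lambda$. Conditioning on the atoms outside $\Lambda$ gives $P(F)\le (k/\lambda)P(F')$.

If $\mathit{Done}(0)$ is false, make $\mathit{Done}(0)$ and $\mathit{Hire}(0)$ true. Here $k=2$ and $\lambda=1$, so $P(\mathit{Done}(0))\ge1/3$.

Now let $C$ be the set of leaves of a finite full binary tree of terms with root $0$, where the children of $x$ are $f(x)$ and $g(x)$. Suppose that $\mathit{Hire}(x)$ holds for all $x\in C$. Make these atoms false. For each child $y$ of a member of $C$ such that $\mathit{Done}(y)$ is false, make $\mathit{Done}(y)$ and $\mathit{Hire}(y)$ true.

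The result is in ${\rm SM}[\Pi]$, because $\mathit{Done}(x)$ can now be derived from the children of $x$. Each child has at most three possible earlier states, so $k=9^{|C|}$, and $\lambda=e^{5|C|}$.

Every derivation of $\mathit{Done}(0)$ provides such a set $C$, and at most $4^{m-1}$ trees have $m$ leaves. Therefore

$$P(\mathit{Done}(0))\le\sum_{m\ge1}4^{m-1}(9e^{-5})^m<0.09,$$

a contradiction. ∎

## C. Proof of Theorem 1

By Proposition 1, it suffices to show that every limit is concentrated on ${\rm SM}[\Pi]$.

**(a)** Let $Y$ be unfounded for $I$, and let $a\in Y$. Let $Y'$ be the set of atoms reachable from $a$ within $Y$ in the positive dependency graph. By König's lemma, $Y'$ is finite.

Suppose that $Y'$ does not respect a rule $A\leftarrow B\wedge N$. Then $I$ satisfies the rule and its body, $A\cap I$ is a nonempty subset of $Y'$, and $B$ avoids $Y'$. By the definition of $Y'$, the body $B$ then avoids $Y$. So $Y$ does not respect the rule either, a contradiction.

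Thus every $I\notin{\rm SM}[\Pi]$ has a finite nonempty unfounded set. By local finiteness, having one is an open condition. Hence ${\rm SM}[\Pi]$ is closed and has probability $1$ in every limit.

**(b)** Let $d$ exceed the depth of every term in $\Pi$. Let *block* $m$ consist of the ground atoms of depth in $[md,(m+1)d)$. Every ground rule lies within two consecutive blocks. For $m\ge1$, the rules lying in the blocks $\ge m$ are the same up to a shift.

For a subset $S$ of block $m\ge1$, let $g_k(S)$ be the set of atoms of block $m$ derivable from $S$ by rules lying in blocks $m,\dots,m+k$. This set grows with $k$, and there are finitely many $S$ up to a shift. So we can fix $k$ such that $g_k(S)=g_\infty(S)$ for all $m$ and $S$. Call the blocks $m,\dots,m+k$ the *window* at $m$. Let $G_m$ be the event that every true atom in the blocks $<m$ has a derivation by true atoms in the blocks $\le m+k$.

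We claim that every $I\in{\rm SM}[\Pi]$ can be moved into $G_m\cap{\rm SM}[\Pi]$ by a change inside the window. Let $Z$ consist of the window and the atoms of $I$ in the blocks $<m$. Let $I'$ be the set of atoms with a derivation inside $Z$, and let $S$ be its part in block $m$. Then $g_\infty(S)=g_k(S)=S$.

Let $Y$ consist of the atoms of $I'$ in the blocks $<m$, together with the closure of $S$ under the rules lying in the blocks $\ge m$. So $Y$ and $I'$ agree on the blocks $\le m$. We show $I\subseteq Y$ by induction on derivations inside $I$. Take a definite rule with head $a\in I$ and body in $Y$.

- If it lies in the blocks $\ge m$, then $a\in Y$.
- Otherwise it lies in the blocks $\le m$. Then its body is in $I'$ and $a\in Z$, so $a\in I'$, and again $a\in Y$.

Hence $I'$ contains all atoms of $I$ in the blocks $<m$, and $I\cup I'$ proves the claim.

Windows have bounded size. So $G_m$ has probability at least a fixed $\delta>0$, given the atoms outside the window. Take an atom $a$ and disjoint windows at $m_1<\dots<m_r$ beyond it. Each $G_{m_j}$ is determined by the atoms before the next window. Hence, under $P_\Lambda(\cdot\mid I)$ with $\Lambda$ containing these windows, the following event has probability at least $1-(1-\delta)^r$: the atom $a$ is false or has a derivation by true atoms in the blocks $\le m_r+k$. This event depends on finitely many atoms, so the bound passes to limits. Now let $r\to\infty$.

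**(c)** For each derivable atom, fix the last rule of a shortest derivation. Following these rules backward from $v$ gives a derivation $D(v)$ with at most $k$ atoms, for a constant $k$. We have $D(u)\subseteq D(v)$ whenever $u\in D(v)$. Call $v$ *rooted in $I$* if $D(v)\subseteq I$. We measure distance in the graph that joins atoms occurring in a common rule.

Fix an atom $a$ and an enumeration of $At$. If $a\in I$, search backward from $a$: at each step, visit the first unvisited true atom that is the body of a definite rule with a visited head. For $I\in{\rm SM}[\Pi]$, the search cannot stop before it visits a rooted atom. Let $B_r$ be the event that $a$ is true and the search visits $r$ atoms before any rooted one.

Given $I\in B_r$ and one of these $r$ atoms $v$, put $J=I\cup D(v)\in{\rm SM}[\Pi]$. The searches in $I$ and $J$ agree until the latter visits an added atom, and all added atoms are rooted in $J$. Let $u$ be the first atom visited in $J$ that is rooted in $J$. Then $u$ is either an added atom or one of the $r$ atoms above. In both cases $D(u)$ contains an added atom, so $v$ is within distance $2k$ of $u$.

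Therefore $J$ determines $(I,v)$ up to boundedly many choices. The weights of $I$ and $J$ differ by a bounded factor. Summing over the pairs $(I,v)$ gives

$$P_\Lambda(B_r\mid I_0)\le C/r$$

for a constant $C$, every $I_0\in{\rm SM}[\Pi]$, and every $\Lambda$ containing the ball of radius $r+k$ around $a$. Outside $B_r$, the atom $a$ is false or has a derivation by true atoms in this ball. We conclude as in (b). ∎

## D. Proof of Theorem 2

### Links

Fix $e$. We write $p[n,i,c]$ for the atom $p(s^N(0),0)$ with $N=2^n3^i5^c7^e$, and $p[n,i]$ for $p[n,i,0]$. We call these atoms *ports* of *level* $n$.

A register machine can be simulated by a deterministic two-counter machine that keeps the registers as exponents of distinct primes in its first counter (Minsky 1967). The slowdown is at most exponential in the running time and the register values. We represent each state by a binary predicate, and the instructions by rules of the forms

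$$q'(s(x),y)\leftarrow q(x,y),\qquad q'(x,y)\leftarrow q(s(x),y),\qquad q'(0,y)\leftarrow q(0,y)$$

and their counterparts for the second counter.

A *link* $p'[t']\Leftarrow p[t]$, possibly with a side condition, is such a machine with its own state predicates. One rule copies $p(x,y)$ to its initial state, and another copies its accepting state to $p'(x,y)$. The machine turns $t$ into $t'$ and accepts if the side condition holds. Otherwise it rejects with $t$ restored. It always clears its scratch registers. A *tail* is a link that always rejects.

The configurations reached from $p[t]$ form a simple path, called a *run*. Two runs that share an atom end in the same configuration.

Let ${\rm tow}(h)$ be a tower of $h$ twos. A link has *rank* $h$, where $h$ depends on the level, if its machine first counts up to ${\rm tow}(h^2)$.

### The programs

For $Q\in\{\mathit{Left},\mathit{Right},\mathit{Head}\}$, let $Q_n(c)$ be the set of $i\le n$ enumerated into $Q(c)$ within $n$ steps. The machines read $e$ from their input, so the rules do not depend on $e$. We write $\mathit{Var}[n,0]$ for $\mathit{Clock}[n,0]$. The added fact is thus $\mathit{Var}[0,0]$.

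| Rule or link | Condition | Kind |
|---|---|---|
| $\mathit{Var}[n+1,0]\Leftarrow \mathit{Var}[n,0]$ | | |
| $\mathit{Var}[n,n]\Leftarrow \mathit{Var}[n-1,0]$ | | toll of rank $3n+2$ |
| $\mathit{Var}[n,i]\Leftarrow \mathit{Var}[n-1,i]$, for $i\ge1$ | | toll of rank $3n+2$ |
| $\mathit{Scan}[n,i,0]\Leftarrow \mathit{Var}[n,i]$, for $i\ge0$ | | |
| $\mathit{Scan}[n,i,c+1]\Leftarrow \mathit{Scan}[n,i,c]$ | $c<n$ | |
| $Q[n,c]\Leftarrow \mathit{Scan}[n,i,c]$, for each $Q$ | $i\in Q_n(c)$ | |
| $\mathit{Body}[n,c]\leftarrow \mathit{Left}[n,c],\mathit{Right}[n,c]$ | | single rule |
| $\mathit{Pay}[n,c]\Leftarrow \mathit{Body}[n,c]$ | | toll of rank $3n$ |
| $\mathit{Ok}[n,c]\leftarrow \mathit{Head}[n,c]$ | | single rule |
| $\mathit{Ok}[n,c]\leftarrow \mathit{Pay}[n,c]$ | | single rule |
| $\mathit{Ok}[n-1,c]\Leftarrow \mathit{Ok}[n,c]$ | $c<n$ | |

In addition, a tail of rank $3n+1$ starts at each of $\mathit{Var}[n,0]$, $\mathit{Head}[n,c]$ and $\mathit{Ok}[n,c]$. We call these ports *rewarded*.

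A *toll* is a link modified as follows, for each of its state predicates $q$.

- In $U^{\rm lin}$, we add the constraint $\bot\leftarrow q(x,y)$.
- In $U$, we add a fact $F_q(x,y)$, and we add $F_q(t_1,t_2)$ to the body of each rule with head $q(t_1,t_2)$. The ground atoms of $F_q$ are called *coins*.

In $U^{\rm lin}$ we also omit $\mathit{Right}[n,c]$ from the rule for $\mathit{Body}$. Both programs have the syntactic form stated in the theorem.

Underivable atoms are false throughout ${\rm SM}[\Pi]$. We delete them, together with the rules whose bodies mention them. What remains has the following properties.

- It is acyclic, and every port of level $n$ has $i,c\le n$.
- Runs are pairwise disjoint, except for runs that lead to the same port $Q[n,c]$.
- Unranked runs from level $n$ have length bounded by an elementary function of $n$.
- Runs of rank $h$ have length between ${\rm tow}(h^2)$ and ${\rm tow}(h^2+d)$, for a constant $d$.

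Constants in this proof may depend on $e$ and on the weights.

### Weights of long runs

Up to normalization, each violated rule of weight $w$ contributes a factor $e^{-w}$. In a member of ${\rm SM}[\Pi]$, the true atoms of a tail or toll form an initial segment. We sum over the states of a run of length $L$, given its end ports.

A tail contributes $1$ if its port is false. Otherwise it contributes $1+\sum_{j\le L}e^{-w_j}$, which lies in $[L/C,\,CL]$ for a constant $C$.

In a toll of $U^{\rm lin}$, each true atom contributes a factor $\theta<1$. In a toll of $U$, consider an atom whose rule has weight $w$ and whose coin has weight $u$. Summing over the coin gives

- $1$ if the atom is true;
- $e^{-w}+e^{-u}$ if the atom is false and its predecessor is true;
- $1+e^{-u}$ if both are false.

After division by $1+e^{-u}$, each true atom again contributes a factor $\theta<1$.

Only finitely many values of $\theta$ occur. So in both programs, after normalization, a toll contributes a factor in $[1/C,C]$ if its target is false, by summing a geometric series. It contributes a factor in $[e^{-CL},e^{-L/C}]$ if its target is true.

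### One level at a time

Let $\Lambda_n$ consist of the ports of level at most $n$, and of the runs that begin or end at these ports, with their coins. In $U$ some coins belong to no run and occur only in their own facts. We enumerate them and put the first $n$ into $\Lambda_n$. The finite sets $\Lambda_n$ exhaust the remaining atoms.

For an interpretation $I$, define $\sigma_n=(S_n,T_n)$ by

$$S_n=\{i:\mathit{Var}[n,i]\in I\},\qquad T_n=\{c:\mathit{Ok}[n,c]\in I\}.$$

Call a true atom *supported* if it is the head of a rule with a true body. Let $I\in{\rm SM}[\Pi]$, and let $J$ agree with $I$ outside $\Lambda_n$. We claim that $J\in{\rm SM}[\Pi]$ if and only if all true atoms of $\Lambda_n$ and all true ports $\mathit{Var}[n+1,i]$ are supported in $J$.

Necessity is clear. For sufficiency, each true $\mathit{Var}[n+1,i]$ is derived along its unique path from the fact. These ports are the only atoms outside $\Lambda_n$ that have a rule with a body atom in $\Lambda_n$. Hence all true atoms outside $\Lambda_n$ keep a derivation. By acyclicity, the true atoms inside $\Lambda_n$ have derivations as well.

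The rules that mention $\Lambda_n$ mention no outside atoms other than the ports $\mathit{Var}[n+1,i]$ and $\mathit{Ok}[n+1,c]$. Consequently, the law of the atoms of $\Lambda_n$ under $P_{\Lambda_n}(\cdot\mid I)$ depends only on $\sigma_{n+1}$. We denote it by $\gamma_n(\cdot\mid\sigma_{n+1})$.

Call level $n$ *regular* if the following hold for all $c\le n$.

- **(R1)** $S_n=\{0\}\cup(S_{n+1}\cap[0,n])$.
- **(R2)** $\mathit{Head}[n,c]$ is true if and only if $\mathit{Head}_n(c)$ meets $S_n$.
- **(R3)** $c\in T_n$ if and only if $c\in T_{n+1}$, or $\mathit{Head}_n(c)$ meets $S_n$, or both $\mathit{Left}_n(c)$ and $\mathit{Right}_n(c)$ meet $S_n$.
- **(R4)** If $c\in T_{n+1}$, then $\mathit{Pay}[n,c]$ is false.

For $U^{\rm lin}$, read $\mathit{Right}_n$ as $\mathit{Left}_n$.

**Lemma 2.** *There is $n_0$ such that, for all $n\ge n_0$ and $I\in{\rm SM}[\Pi]$, level $n$ is regular with probability at least $1-2^{-n}$ under $P_{\Lambda_n}(\cdot\mid I)$.*

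**Proof.** Sum over the $O(n)$ runs of rank at least $3n$ in $\Lambda_n$, with their coins. Let $m$ be the number of remaining atoms of $\Lambda_n$. Then

$$n\le m\le{\rm tow}\big((3n-1)^2+O(1)\big).$$

Tolls into true ports of level $n+1$ contribute the same factor to all assignments. After dividing by it, an admissible assignment $J$ to the remaining atoms has weight

$$\nu(J)\ \prod_{\substack{i\ge1\\ \mathit{Var}[n,i]\in J}}e^{-x_i}\ \prod_{\substack{u\in J\text{ rewarded}\\ \text{of level }n}}e^{y_u}\ \prod_{\mathit{Pay}[n,c]\in J}e^{-z_c}.$$

Here $|\ln\nu(J)|\le C'm$ for a constant $C'$. The positive numbers $x_i$, $y_u$ and $z_c$ come from runs of rank $3n+2$, $3n+1$ and $3n$, respectively.

The tower heights of consecutive ranks differ here by at least $6n-1$. So, with $\Delta=(2C'+2)m$, for all large $n$ we have

$$z_c\ge\Delta,\qquad y_u\ge\Delta+\sum_c z_c,\qquad x_i\ge\Delta+\sum_u y_u+\sum_c z_c.\tag{4}$$

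There is an admissible assignment $J^*$ that satisfies (R1)–(R3) and makes $\mathit{Pay}[n,c]$ true exactly when $\mathit{Ok}[n,c]$ is true, $c\notin T_{n+1}$, and $\mathit{Head}[n,c]$ is false. To obtain it, make true the atoms needed to support these ports and the true ports $\mathit{Var}[n+1,i]$. It also satisfies (R4). Every admissible $J$ has the following three properties.

1. It contains every port $\mathit{Var}[n,i]$ of $J^*$ with $i\ge1$, because that port is needed for $\mathit{Var}[n+1,i]$.
2. If it contains no other port $\mathit{Var}[n,i]$ with $i\ge1$, then its rewarded ports of level $n$ are among those of $J^*$, because no others can be supported.
3. If it also has the same rewarded ports of level $n$, then it contains every port $\mathit{Pay}[n,c]$ of $J^*$, because $\mathit{Ok}[n,c]$ has no other support.

Thus an assignment in which level $n$ is not regular has an extra factor $e^{-x_i}$, or else lacks a factor $e^{y_u}$, or else has an extra factor $e^{-z_c}$. By (4), its weight is at most $e^{-2m}$ times that of $J^*$. There are at most $2^m$ assignments, and $2^me^{-2m}\le2^{-n}$. ∎

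For a model $M$ of $\Theta_e$, put

$$\sigma_n^M=\big(M\cap[0,n],\ \{c\le n:\mathit{Head}(c)\text{ meets }M\}\big).$$

**Lemma 3.** *Under any distribution of $\Pi$, there is almost surely a model $M=M(I)$ of $\Theta_e$ such that $\sigma_n=\sigma_n^M$ for all large $n$.*

**Proof.** By Lemma 2 and the Borel–Cantelli lemma, almost surely all levels from some $n_1$ on are regular. By (R1), there is a set $M\ni0$ with $S_n=M\cap[0,n]$ for all $n\ge n_1$. Fix a clause $c$.

Suppose that $\mathit{Head}(c)$ meets $M$. By (R3), $c\in T_n$ for all large $n$, and hence, going downward, for all $n\ge\max(n_1,c)$.

Suppose that $\mathit{Head}(c)$ does not meet $M$. Then $\mathit{Head}[n,c]$ is false for $n\ge n_1$. Assume that $M$ satisfies the body of $c$. Then for all large $n$, the port $\mathit{Ok}[n,c]$ is true by (R3), and so $\mathit{Pay}[n,c]$ is false by (R4). But a derivation of $\mathit{Ok}[n,c]$ contains $\mathit{Head}[n',c]$ or $\mathit{Pay}[n',c]$ for some $n'\ge n$. This contradicts $I\in{\rm SM}[\Pi]$.

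So $M$ does not satisfy the body of $c$. Then $\mathit{Pay}[n,c]$ is false for all $n\ge n_1$, and therefore so is $\mathit{Ok}[n,c]$.

Hence $M$ is a model, and $\sigma_n=\sigma_n^M$ for all $n\ge n_1$. ∎

### The phases

Let $M$ be a model. Let $I_M$ be the largest member of ${\rm SM}[\Pi]$ that contains no port $\mathit{Var}[n,i]$ with $i\notin M$. Since $M$ is a model, $I_M$ has $\sigma_n=\sigma_n^M$ for all $n$. For the same reason, if $\sigma_{n+1}=\sigma^M_{n+1}$ and level $n$ is regular, then $\sigma_n=\sigma^M_n$.

Let $P_M$ be a weak limit point of the measures $P_{\Lambda_N}(\cdot\mid I_M)$. Apply Lemma 2 at levels $N,N-1,\dots,n$ and pass to the limit. For $n\ge n_0$ we obtain

$$P_M\big(\text{every level }n'\ge n\text{ is regular and has }\sigma_{n'}=\sigma^M_{n'}\big)\ge1-2^{1-n}.\tag{5}$$

This gives the stated bound on $P_M(\mathit{Var}[n,i])$.

Being supported is a local condition, so $P_M$-almost surely every true atom is supported. By (5), almost surely each $c$ satisfies one of two alternatives: $\mathit{Head}[n,c]$ is true for all large $n$, or $\mathit{Ok}[n,c]$ is false for all large $n$.

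Choose a supporting rule for each true atom, preferring $\mathit{Ok}[n,c]\leftarrow\mathit{Head}[n,c]$ where possible. An infinite backward path of chosen rules would eventually follow the links between the ports $\mathit{Ok}[n,c]$ for a single $c$. Both alternatives rule this out. So every true atom has a finite derivation, and $P_M$ is a distribution by Proposition 1.

Let $F$ be an event that depends on finitely many atoms. For every distribution $P$ and all large $n$,

$$P(F)=\int\gamma_n(F\mid\sigma_{n+1})\,dP.\tag{6}$$

Taking $P=P_M$ and using (5), we get $\gamma_n(F\mid\sigma^M_{n+1})\to P_M(F)$. In particular, $P_M(F)$ is a Borel function of $M$. For an arbitrary distribution $P$, Lemma 3 and dominated convergence in (6) now give

$$P(F)=\int P_{M(I)}(F)\,dP(I).$$

So every distribution is a mixture of the $P_M$. Conversely, every mixture $\int P_M\,d\mu(M)$ is a distribution, by Lemma 1. By (5), it determines $\mu$ as the law of $M(I)$. ∎

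## E. Proof of Theorems 3 and 4

In the clause systems below, even numbers name strings, with $0$ naming the empty string. Odd numbers name variables $y_0,y_1,\dots$. To *define $y_k$ by* a set $Y_k$ of strings means to include the clauses $y_k\to\bigvee Y_k$ and $\bigvee Y_k\to y_k$.

**Theorem 3(a).** Enumerate the ground atoms of $\Gamma$. By (2), its stable models form a $\Pi^0_2$ class of binary sequences, uniformly in $\Gamma$. So there is a decidable relation $R$ such that a sequence is a stable model if and only if, for every $m$, it has a prefix $\tau$ with $R(m,\tau)$. For all binary strings $\tau$, bits $j$ and numbers $m$, take the clauses

$$\tau\to\tau0\vee\tau1,\qquad \tau j\to\tau,\qquad \tau0\wedge\tau1\to\bot,\qquad \text{(empty string)}\to\bigvee\{\rho:R(m,\rho)\}.$$

Define $y_k$ by the strings whose $k$-th bit is $1$. A model of this system consists of the prefixes of one stable model, together with the $y_k$ for its true atoms. Each stable model arises exactly once. Now apply Theorem 2. ∎

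**Theorem 3(b).** By Proposition 2, the tables of the phases form a $\Pi^0_2$ class. Pairing each member with its sequence of least witnesses turns this class into the set of infinite paths of a computable subtree of $\mathbb N^{<\omega}$. This correspondence is one-to-one and preserves Turing degrees.

Marek, Nerode and Remmel (1994) construct, from any computable tree, a finite normal program whose stable models are in a one-to-one, degree-preserving correspondence with the infinite paths of the tree. Composing the two correspondences proves the claim. ∎

**Theorem 4.** We use four classical facts (Rogers 1967, Chapter 16).

1. Deciding whether a computable subtree of $\mathbb N^{<\omega}$ has an infinite path is $\Sigma^1_1$-complete.
2. If a $\Pi^0_2$ class has exactly one member, that member is hyperarithmetical.
3. Every hyperarithmetical set is computable from the unique infinite path of some computable tree.
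4. Some computable tree has infinite paths but no hyperarithmetical one.

For a computable tree $\mathcal T$, take the clause $\tau\to\bigvee\{\tau j:\tau j\in\mathcal T\}$ for every string $\tau\in\mathbb N^{<\omega}$. Define each $y_k$ by a set $Y_k$, which is empty unless stated otherwise. This system is simple, so Theorem 2 applies to $U$ with all weights $0$ and to $U^{\rm lin}$ with all weights $1$.

Every string in a model lies on an infinite path of $\mathcal T$, and the prefixes of any infinite path give a model. So a model exists if and only if an infinite path exists, and the model is unique if the path is.

(a) Membership in $\Sigma^1_1$ follows from Proposition 2, and hardness follows from fact 1.

(b) A unique distribution has a hyperarithmetical table, by Proposition 2 and fact 2. Any set that the program decides is computable from this table.

Conversely, let $H$ be hyperarithmetical. By fact 3, an oracle machine computes $H$ from the unique infinite path of some $\mathcal T$. Let $Y_k$ be the set of strings $\tau$ such that the machine accepts $k$ using only the oracle values in $\tau$. The unique model contains $y_k$ exactly when $k\in H$. Take $a_k=\mathit{Var}[n,2k+1]$ with $n=\max(n_0,3,2k+1)$.

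(c) Take $\mathcal T$ as in fact 4, and suppose that $P=\int P_M\,d\mu$ has a hyperarithmetical table. We have $\mu(\tau\in M)=\lim_nP(\mathit{Var}[n,\tau])$. So the set of strings $\tau$ with $\mu(\tau\in M)>0$ is hyperarithmetical. It contains the empty string. By countable additivity, each of its members has a child in $\mathcal T$ that also belongs to it. Always choosing the least such child gives a hyperarithmetical infinite path, a contradiction. ∎
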